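# Efficiency bounds for monotone estimation with recurrent and terminal events

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimator of the mean number of recurrent events is monotone if recording one more event never lowers it. The Ghosh–Lin estimator is monotone. We show that its efficient censoring-augmented versions need not be, and we determine what monotonicity costs. We assume independent censoring, a probability $g>0$ of escaping censoring, survivors at the end of follow-up, four moments, and an event process with full support. We derive the efficiency bound for regular monotone estimators. One estimator, monotone in every sample, attains the bound at every such law, with no model for the dependence between events and death. If past and future events are positively dependent among survivors, the event history reduces this bound by at most an explicit factor $c(g)<4$. The constant is sharp for every $g$, whereas without monotonicity the factor can approach $1/g$. Under gamma frailty with independent death, an explicit inequality decides whether the monotone bound exceeds the usual one. Whenever it does, adding $O_p(\sqrt n)$ events can lower every efficient estimator by any fixed number of standard errors, and no monotone estimator is consistent under all history-dependent censoring mechanisms. We give corresponding bounds for the Ghosh–Lin treatment effect in a two-arm trial.

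## 1 Introduction

The marginal mean is a standard summary of recurrent events that are stopped by death. It is usually estimated by the method of Cook and Lawless (1997) and Ghosh and Lin (2000), and compared between groups with the proportional means model of Ghosh and Lin (2002). These methods use inverse probability of censoring weights (IPCW). They ignore what a patient's earlier events say about the events lost to censoring.

Censoring augmentation recovers this information (Robins and Rotnitzky, 1992; Bang and Tsiatis, 2000). Efficient estimation of the marginal mean was studied by Cortese and Scheike (2022), Baer et al. (2023) and Rytgaard and van der Laan (2024). Cortese and Scheike (2026) augmented the Ghosh–Lin regression estimator by a dynamic regression on the event history, and showed that this never increases the asymptotic variance. They also asked when augmentation fully removes the bias from a wrong censoring model. To decide whether augmentation should replace the standard analysis, one needs to know whether anything is given up.

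The standard estimator increases when an infection is added to a patient's record. An efficient estimator may decrease. In an example close to the simulations of Cortese and Scheike (2026), one early infection in a patient who completes follow-up changes the standard estimate of the mean by about $+1/n$. To first order it changes the efficient estimate by about $-4.4/n$. Unreported events can then raise the estimate, and an extra event in the treated arm can favour the treatment.

We develop the efficiency theory of estimators that do not behave in this way. Under the conditions of Section 2, Theorem 1 gives their efficiency bound and an estimator that attains it. Theorem 2 shows that, under positive dependence, the event history cannot halve the standard error of a regular monotone estimator. Theorem 3 shows that when monotonicity conflicts with full efficiency, it also conflicts with full correction for history-dependent censoring. Theorem 4 treats the Ghosh–Lin treatment effect, both as a working parameter and under exact proportionality.

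The closest earlier work concerns negative patient weights and estimates outside the sample range (Robins et al., 2007; Chattopadhyay and Zubizarreta, 2023). Those defects can be removed without changing the influence function (Tan, 2010). The behaviour studied here belongs to the influence function, so calibration and targeting cannot remove it. Oakes (1993) noted that the Kaplan–Meier estimator is not monotone in the failure times, and Hall and Müller (2003) studied order-preserving smoothers. We know of no earlier semiparametric efficiency bound for monotone estimators. Our proofs use classical tools, chiefly Hájek's projection, the Neyman–Pearson argument and Hardy's inequality.

## 2 Notation and models

The full record of a patient is $W=(X,D,N)$. Here $X\in\mathbb R^p$ contains baseline covariates, $D$ is the time of the terminal event truncated at $\tau$, and $N$ counts the recurrent events in $(0,D]$. For a given continuous weight $a>0$ on $[0,\tau]$, put
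$$
H(t)=\int_{(t,\tau]}a\,dN,\qquad h(t)=\int_{(0,t)}a\,dN,\qquad H=H(0),\qquad \psi=E(H).
$$
The choice $a=1$ gives the marginal mean. The Ghosh–Lin treatment effect is a log ratio of two such parameters (Section 5).

The censoring time $C$ has survival function $G=1-F$. We observe $n$ independent copies of $O$, which consists of $X$, $T=C\wedge D$, $\delta=I(C\ge D)$ and the events up to $T$. The following conditions are assumed throughout.

**(C1)** $C$ is independent of $W$, $G$ is continuous with $G(0)=1$, and $g=G(\tau)\in(0,1)$.

**(C2)** $E\{N(\tau)^4\}<\infty$, and $P(D=\tau\mid X)>0$ almost surely.

**(C3)** Given $(X,D)$, the law of the events has the same null sets as that of a unit Poisson process on $(0,D]$.

Condition (C3) is the full-support condition. Write $P^\circ$ for the law of $X$ together with an independent unit Poisson process on $(0,\tau]$.

For a function $f$ of a record, let $\Delta_sf$ be its change when an event is added at time $s$ and everything else is kept fixed. Some results require positive dependence.

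**(PD)** For each $t<\tau$, $\operatorname{Cov}\{H(t),f\mid X,D>t\}\ge0$ whenever $f$ is a square-integrable function of $X$ and the events before $t$, with $\Delta_sf\ge0$ almost everywhere.

Our examples are the random effects models of Cortese and Scheike (2026). Given $X$ and an independent frailty $Z>0$ with mean 1 and variance $\theta$, survivors have events at rate $Z\alpha_1(t\mid X)>0$.

**Model 1:** The terminal event has hazard $\alpha_d(t\mid X)$. The case $Z=1$ is their Model 0.

**Model 2:** The terminal event has hazard $Z\alpha_d(t\mid X)$.

Condition (PD) holds in Model 1 for any frailty law. It holds in Model 2 if $a\alpha_1/\alpha_d$ is nonincreasing in time. In both cases, $f$ and $H(t)$ are independent given $(X,Z)$ and $D>t$, and their conditional means are nondecreasing in $Z$.

## 3 IPCW estimation and monotonicity

An estimator is **monotone** if, in every sample, adding an event to any patient $i$ at any time $s\in(0,T_i)$ does not decrease it. With $\hat G$ the Kaplan–Meier estimator of $G$, the standard estimator
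$$
\hat\psi_{GL}=\frac1n\sum_{i=1}^n\int_0^{T_i}\frac{a(s)}{\hat G(s-)}\,dN_i(s)
$$
is monotone.

A *predictor* $k_t$ is a function of $t$, $X$ and the events before $t$. Let $N^C$ and $M^C$ be the censoring counting process and its martingale. Augmentation by a square-integrable predictor gives the influence function
$$
\phi_k=\int_0^T\frac aG\,dN-\psi+\int_0^\tau\frac{k_t}{G(t)}\,dM^C(t)
=H-\psi-\int_0^\tau\frac{H(t)-k_t}{G(t)}\,dM^C(t),
\tag{1}
$$
with variance
$$
V(k)=\operatorname{Var}(H)+E\int_0^D\{H(t)-k_t\}^2\,d\{1/G(t)\}.
\tag{2}
$$
The minimum $V_{\rm eff}$ is attained when $k_t$ is $k_t^*$, the conditional mean of $H(t)$ given the history and $D>t$. Write $\phi_{\rm eff}$ for this influence function.

The best predictor that ignores the event history is $E\{H(t)\mid X,D>t\}$. Call the resulting variance $V_{\rm base}$. Without covariates it is the asymptotic variance of $\hat\psi_{GL}$.

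By (1), the weight given to an additional event is
$$
\Delta_s\phi_k=\frac{a(s)}{G(s)}-\int_s^T\Delta_sk_t\,d\{1/G(t)\}+(1-\delta)\frac{\Delta_sk_T}{G(T)}.
\tag{3}
$$
If an event raises the predicted future count, the middle term is negative, and it accumulates for as long as the patient is observed.

Let $\mathcal K$ be the cone of square-integrable $f(O)$ such that $\Delta_sf\ge0$ for almost every $(O,s)$ with $s<T$. By (C3) and the Mecke formula (Last and Penrose, 2017, Chapter 4), adding an event at a uniformly chosen time gives a record whose law is absolutely continuous with respect to that of $O$. Hence $\mathcal K$ is well defined and closed in $L^2$.

Call a square-integrable $\phi(O)$ a *gradient* if $E(\phi\mid W)=H-\psi$.

**Lemma 1.** *The gradients are the functions*
$$
\phi=(1-\delta)y_T+\delta\,\frac{H-\psi-U_T}{G(T)},\qquad U_t=\int_0^ty_u\,dF(u),
\tag{4}
$$
*where $y$ is a predictor with $E\int_0^Dy^2dF<\infty$. This function equals $\phi_k$ for $k_t=G(t)y_t+U_t+\psi-h(t)$. It belongs to $\mathcal K$ if and only if, almost everywhere under $P^\circ$, $ds$ and $dF(t)$,*
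$$
\Delta_sy_t\ge0,\qquad \int_s^\tau\Delta_sy_t\,dF(t)\le a(s).
\tag{5}
$$

*Proof.* Let $y_t$ be the value of $\phi$ for a patient censored at $t$. Then $E(\phi\mid W)$ is $U_D$ plus $G(D)$ times the value on the complete record, which gives (4).

With $q=k+h$, integration by parts shows that the value of $\phi_k$ for a patient censored at $t$ is $q_t/G(t)-\int_0^tq\,d(1/G)-\psi$. This equals $y_t$ because $d(U/G)=(Gy+U)\,d(1/G)$.

Monotonicity on censored records is the first inequality in (5). By (C2) and (C3), monotonicity on complete records with $D=\tau$ is the second. Together they imply monotonicity on complete records with $D<\tau$. ∎

Thus an event at $s$ has a total weight $a(s)$, which a monotone gradient can only divide among the later exit times.

## 4 Efficiency under monotonicity

Define
$$
V_{\rm mon}=\min\{V(k):\phi_k\in\mathcal K\}.
$$
The gradients in $\mathcal K$ form a nonempty closed convex set, so there is a unique minimizer $\phi_{\rm mon}$. We have $V_{\rm eff}\le V_{\rm mon}\le V_{\rm base}$.

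An estimator is *regular* with limit distribution function $L$ if, for every bounded mean-zero $S(W)$, $\sqrt n\{\hat\psi-\psi(P_n)\}$ converges in distribution to $L$ under $dP_n=(1+n^{-1/2}S)\,dP$. Here $G$ is held fixed. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Assume (C1)–(C3).*

*(a) Every regular monotone estimator, even one that uses the true $G$, satisfies*
$$
L^{-1}(v)-L^{-1}(u)\ge V_{\rm mon}^{1/2}\{\Phi^{-1}(v)-\Phi^{-1}(u)\},\qquad 0<u<v<1.
\tag{6}
$$
*In particular, $L$ has variance at least $V_{\rm mon}$.*

*(b) The estimator (11) below is monotone in every sample. At every law satisfying (C1)–(C3),*
$$
\sqrt n(\hat\psi-\psi)=n^{-1/2}\sum_i\phi_{\rm mon}(O_i)+o_p(1).
$$
*It is therefore regular and attains (6).*

Inequality (6) is the spread order of Bickel and Lehmann (1979). It bounds the length of confidence intervals at every level, and it does not assume asymptotic linearity. The proofs are in Appendices A and B.

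We next bound the contribution of the event history. Let $\vartheta\in(0,\pi/3)$ be the unique solution of the first equation below, and put
$$
3\vartheta+\tfrac12\log(1/g)\tan\vartheta=\pi,\qquad c(g)=4\cos^2\vartheta.
\tag{7}
$$
As $g$ decreases from 1 to 0, $c(g)$ increases from 1 to 4.

**Theorem 2.** *Under (C1)–(C3) and (PD),*
$$
V_{\rm base}\le c(g)\,V_{\rm mon},\qquad V_{\rm mon}\le V_{\rm eff}/g.
$$
*Both constants are best possible for every weight $a$ and every $G$ with a continuous negative derivative on $[0,\tau]$. Each is approached in Model 1 with gamma frailty, no covariates and no deaths.*

For $g=0.5$, $0.2$ and $0.05$, the largest monotone gains are factors of about $1.54$, $2.02$ and $2.50$. Unrestricted gains can approach $2$, $5$ and $20$. The proof is in Appendix C.

**Theorem 3.** *Under (C1)–(C3), $V_{\rm mon}=V_{\rm eff}$ if and only if $\phi_{\rm eff}\in\mathcal K$. If $\phi_{\rm eff}\notin\mathcal K$, the following hold.*

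*(a) For every $K>0$ there is a randomized rule that adds at most one event per patient, and $O_p(\sqrt n)$ events in all. It changes every asymptotically linear estimator with influence function $\phi_{\rm eff}$ by $-Kn^{-1/2}+o_p(n^{-1/2})$.*

*(b) There is a second full-data law, with a censoring hazard that depends only on the observed history, such that no monotone estimator is consistent for $\psi$ under both laws. The ratio of the two observed-data densities can be made uniformly as close to 1 as desired.*

The proof is in Appendix D. Part (b) restricts any answer to the question of Cortese and Scheike (2026): a procedure that removes the bias from all history-dependent censoring cannot be monotone.

### 4.1 Random effects models

In Model 1 with gamma frailty, $k_t^*$ is linear in $N(t-)$. With $\Lambda(t\mid X)=\int_0^t\alpha_1(s\mid X)\,ds$, its slope is
$$
\gamma(t\mid X)=\frac{\theta}{1+\theta\Lambda(t\mid X)}\int_t^\tau a(s)\,P(D>s\mid X,D>t)\,d\Lambda(s\mid X).
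$$

**Proposition 1.** *In Model 1 with gamma frailty, $V_{\rm mon}=V_{\rm eff}$ if and only if, almost surely,*
$$
\int_s^\tau\gamma(t\mid X)\,d\{1/G(t)\}\le \frac{a(s)}{G(s)}\qquad\text{for all }s.
\tag{8}
$$
*Whether or not (8) holds, $\phi_{\rm mon}$ has the form (4) with*
$$
y_t=y^0_t(X)+\int_{(0,t)}w(t,s,X)\,dN(s),\qquad w\ge0,\qquad \int_s^\tau w(t,s,X)\,dF(t)\le a(s).
$$

The best monotone estimator in this model is thus, to first order, a weighted count whose weights solve a quadratic programme. The proof is in Appendix D.

For an example, take $\tau=1$, $\alpha_1=5$, $\alpha_d=2$, $\theta=1$ and $G(t)=e^{-3t}$. Survival to $\tau$ is 14% and the mean count is 2.2. This is close to the heavily censored baseline setting of Cortese and Scheike (2026). For $a=1$, the weight (3) of an event just after entry, in a patient followed to $\tau$, is
$$
1-\frac{15}2\int_0^1\frac{e^{3t}\{1-e^{-2(1-t)}\}}{1+5t}\,dt\approx-4.4.
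$$
For the Ghosh–Lin time weight $a=G$, condition (8) becomes
$$
3\theta\int_0^1\frac{1-e^{-5(1-t)}}{1+5\theta t}\,dt\le1.
$$
The left side is about $0.95$ for $\theta=1$ and $1.30$ for $\theta=2$.

When events are frequent, all three variances have explicit limits for any frailty law. Suppose that there are no covariates or deaths, that $G$ has a continuous negative derivative, and that $\alpha_1=\nu r$ with $\int_0^\tau ar=1$. Define $m$ on $[0,1]$ by $m\{G(t)\}=\int_t^\tau ar$, with $m=0$ on $[0,g]$. Let $\hat m$ be its least concave majorant.

**Proposition 2.** *In this setting, with $\theta>0$, as $\nu\to\infty$,*
$$
\frac{V_{\rm base}}{\theta\nu^2}\to1+\int_g^1\frac{m(u)^2}{u^2}\,du,\qquad
\frac{V_{\rm mon}}{\theta\nu^2}\to\int_0^1\hat m'(u)^2\,du,\qquad
\frac{V_{\rm eff}}{\theta\nu^2}\to1.
$$

The proof is in Appendix C.

### 4.2 Estimation based on constrained dynamic augmentation

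A *step predictor* $q$ is constant on each interval $(t_l,t_{l+1}]$ of a dyadic grid of $[0,\tau]$. Its value there is rational and depends only on two things:

- the cell containing $X$, in one of a fixed sequence of nested finite partitions that generate the Borel sets;
- the event counts in the earlier grid intervals, capped at some integer.

List all step predictors, with repetitions, so that $q_j$ has at most $j$ intervals and $|q_j|\le j$. Put $k_j=q_j-h$.

As in Cortese and Scheike (2026), we centre the predictor at its at-risk average $\bar k_j$ and form
$$
\hat\xi_j=\frac1n\sum_i\int_0^\tau\frac{k_{j,i}(t)-\bar k_j(t)}{\hat G(t)}\,dN_i^C(t).
$$
This term is shrunk until no event can receive negative weight. For a survival function $\Gamma$ with $\Gamma(\tau)>0$, let
$$
b(k,\Gamma)=\sup\frac{\Gamma(s-)}{a(s)}\left[\int_{(s,T]}\Delta_sk_t\,d\{1/\Gamma(t)\}-(1-\delta)\frac{\Delta_sk_T}{\Gamma(T)}\right].
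\tag{9}
$$
The supremum is over all possible records and all $s\in(0,T)$. Put $\hat\rho_j=1/\max\{1,b(k_j,\hat G)\}$.

Selecting one predictor could destroy monotonicity, since a new event might change the selection. We average instead, using the stability of exponential weights familiar from differential privacy (McSherry and Talwar, 2007). For $n\ge3$ and $j\le\log n$, put
$$
\hat e_j=\frac1n\sum_i\frac{\delta_i}{\hat G(T_i)}\int_0^{T_i}\Big[\{H_i(t)-\hat\rho_jk_{j,i}(t)\}^2\wedge n^{1/10}\Big]\,d\{1/\hat G(t)\},\qquad
\hat p_j=\frac{n^{-\hat e_j}}{\sum_ln^{-\hat e_l}}.
\tag{10}
$$
Let $[x]_n$ be $x$ clipped to $[-n^{-1/3},n^{-1/3}]$, and let $\epsilon_n=\min\{1,\,2n^{-7/30}\log^3n/\min a\}$. The estimator is
$$
\hat\psi=\hat\psi_{GL}+(1-\epsilon_n)\sum_{j\le\log n}\hat p_j\,[\hat\rho_j\hat\xi_j]_n.
\tag{11}
$$
If $n<3$ or $\hat G(\tau)<1/\log n$, set $\hat\psi=\hat\psi_{GL}$.

## 5 The two-arm trial setting

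Let $A\in\{0,1\}$ be the treatment, with $\pi_j=P(A=j)>0$. Assume (C1)–(C3) within each arm. Censoring may differ between the arms, and $g$ now denotes the smaller value of $G(\tau)$. Put
$$
\beta=\log(\psi_1/\psi_0),\qquad \Sigma_\bullet(a)=\sum_{j=0}^1\frac{V_{\bullet,j}}{\pi_j\psi_j^2},
$$
where $\bullet$ stands for eff, mon or base.

With common censoring and treatment as the only regressor, the Ghosh–Lin estimator converges to $\beta$ with $a=G$. Under the proportional means model $\mu_1(t)=e^\beta\mu_0(t)$, where $\mu_j$ is the mean function in arm $j$, every weight gives the same $\beta$. The fully augmented estimator of Cortese and Scheike (2026) then has variance $\Sigma_{\rm eff}(G)$.

An estimator of $\beta$ is monotone if adding an event in arm 1 never lowers it and adding an event in arm 0 never raises it. Regularity now refers to bounded scores $S(A,W)$. These need not preserve independence of $A$ and $X$, so gains from covariate balance are not considered.

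**Theorem 4.** *(a) For a fixed weight $a$, every regular monotone estimator of $\beta$ satisfies (6) with $\Sigma_{\rm mon}(a)$ in place of $V_{\rm mon}$. The bound is attained by the log ratio of the arm-specific estimators (11), each bounded below by $1/n$. If (PD) holds in both arms, then $\Sigma_{\rm base}(a)\le c(g)\Sigma_{\rm mon}(a)$.*

*(b) Suppose that the proportional means model holds, and require regularity only along paths that stay in it. Let $\mathcal A$ be the set of nonzero measurable weights $a\ge0$ with $E(H^2)<\infty$. Assume in each arm that (PD) holds for all $a\in\mathcal A$, and that an event at $s$ is the patient's only event with probability bounded away from zero in $s$. Then every regular monotone estimator has asymptotic variance at least*
$$
\inf_{a\in\mathcal A}\Sigma_{\rm base}(a)\,/\,c(g).
$$

*(c) For every common $G$ and every $\eta>0$, there is a law satisfying the assumptions of (b) at which some regular estimator has asymptotic variance below $(g+\eta)\inf_{a\in\mathcal A}\Sigma_{\rm base}(a)$.*

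Part (b) allows any use of proportionality and of the event history. A monotone estimator still cannot halve the standard error of the best time-weighted estimator that ignores the history. By (c), the cost of monotonicity is unbounded as $g\to0$ within the Ghosh–Lin model itself. The proof is in Appendix E.

## 6 Discussion

The gain from the event history has two parts. The reduction from $V_{\rm base}$ to $V_{\rm mon}$ is available without a dependence model and without any event counting in the wrong direction. Any further reduction by a regular estimator gives up monotonicity. Formula (3) can be evaluated for a fitted dynamic regression, and so shows directly whether it gives some events negative weight.

Negative weights have an explanation. An efficient estimator reads extra events among completers as evidence that the censored patients were healthier. This protects against history-dependent censoring. Monotonicity gives a different protection: unreported events, however they are selected, cannot raise the estimate. Theorem 3 shows that the two protections can be incompatible.

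The results have limits. Estimator (11) establishes attainability, but its convergence may be slow and we have not studied it by simulation. Censoring is assumed independent within arms. The regression results concern a binary treatment, for which the required direction of monotonicity is unambiguous. We do not claim that $c(g)$ is sharp in Theorem 4(b), where the time weight is also optimized.

## Appendix

Unless stated otherwise, norms are $L^2$ norms.

### Appendix A: Proof of Theorem 1(a)

Write $\dot\psi(S)=E(HS)$. Apply the convolution theorem (van der Vaart, 1998, Theorem 8.8) to one path with $\dot\psi(S)\ne0$. It shows that $L$ has a nondegenerate normal factor, and hence a positive continuous density $\ell$.

Fix $z$, and put
$$
I_n=I\{\sqrt n(\hat\psi-\psi)>z\},\qquad
f_n(o)=n^{-1/2}\sum_i\{E(I_n\mid O_i=o)-EI_n\}.
$$
Monotonicity gives $f_n\in\mathcal K$. For mean-zero $v\in L^2$, write $\mathbb G_nv=n^{-1/2}\sum_iv(O_i)$. Then $E(f_nv)=E(I_n\mathbb G_nv)$, so $\|f_n\|\le1$. Along a subsequence, $f_n$ converges weakly to a mean-zero $f$. Closed convex sets are weakly closed, so $f\in\mathcal K$.

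For a bounded score $S$, let $v=E(S\mid O)$. The likelihood ratio for the score $uS$ is
$$
\prod_i\{1+un^{-1/2}v(O_i)\}=1+u\,\mathbb G_nv+r_n.
$$
Here $Er_n^2=(1+u^2\|v\|^2/n)^n-1-u^2\|v\|^2$, which is $O(u^4)$ uniformly in $n$ as $u\to0$. Multiply by $I_n$, take expectations and use regularity:
$$
L(z)-L\{z-u\dot\psi(S)\}=uE(fS)+O(u^2).
$$
Therefore
$$
E(fS)=\ell(z)\dot\psi(S).
\tag{12}
$$
Since $S$ is arbitrary, $f/\ell(z)$ is a gradient in $\mathcal K$. It follows that $\|f\|\ge\ell(z)V_{\rm mon}^{1/2}$.

For an upper bound, put $x=\|f\|\Phi^{-1}\{L(z)\}$. Along the subsequence, the central limit theorem and bounded second moments give
$$
\|f\|^2=\lim E(I_n\mathbb G_nf)\le\lim\{E(\mathbb G_nf-x)_++xEI_n\}=\|f\|\,\Phi'[\Phi^{-1}\{L(z)\}].
$$
The two bounds show that $z\mapsto\Phi^{-1}\{L(z)\}$ has derivative at most $V_{\rm mon}^{-1/2}$, which is (6). This Lipschitz map sends $L$ to the standard normal law, so the variance bound follows. ∎

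### Appendix B: Proof of Theorem 1(b)

**Monotonicity.** Adding an event changes neither $\hat G$ nor any $\hat\rho_j$. We may therefore assume that $n\ge3$, $\hat G(\tau)\ge1/\log n$ and $\epsilon_n<1$.

An event at $s$ raises $\hat\psi_{GL}$ by $d=a(s)/\{n\hat G(s-)\}\ge n^{-1}\min a$. The Nelson–Aalen estimator satisfies $d\hat\Lambda^C/\hat G=d(1/\hat G)$ exactly. The change in $\hat\xi_j$ is thus $-1/n$ times the bracket in (9), with $\Gamma=\hat G$. Hence $\hat\rho_j\hat\xi_j$ falls by at most $d$, and so does its clipped value.

Each $\hat e_j$ changes by at most $n^{-9/10}\log^2n$. Differentiation of (10) shows that the vector $\hat p$ changes by at most $2n^{-9/10}\log^3n$ in $\ell^1$. The change in (11) is therefore at least
$$
\epsilon_nd-2n^{-1/3}n^{-9/10}\log^3n\ge0.
$$

**Approximation.** Put $\rho_j=1/\max\{1,b(k_j,G)\}$. By (3), $\phi_{\rho_jk_j}\in\mathcal K$. We claim that
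$$
\inf_jV(\rho_jk_j)=V_{\rm mon}.
\tag{13}
$$
Fix $\epsilon>0$ and start from the predictor $y$ of $\phi_{\rm mon}$. By (4), the gradient is continuous in $y$ for the norm $(E\int_0^Dy^2dF)^{1/2}$. Each step below can be made arbitrarily small in this norm. After the first step the predictors are uniformly bounded, so by (C3) convergence in $P^\circ\times dF$ measure suffices.

1. Clip $y$ at a large level. This preserves (5).

2. Divide $[0,\tau]$ into many intervals of equal $F$-mass. On each, replace $y$ by its $F$-average over the preceding interval, and use zero on the first. This preserves (5), and it converges to $y$ by continuity of translation in $L^2$. Move the interior endpoints slightly to the right, to dyadic points. Since $y$ is bounded, (5) now holds with $a(s)+\epsilon$ in place of $a(s)$.

3. Take the conditional expectation under $P^\circ$ given the cell of $X$ and all counts on a finer dyadic grid. Put $y=0$ on null cells of $X$. By independent increments the result is still a predictor, and it converges by the martingale convergence theorem. Given the counts, the events are independent and uniform within their intervals, so raising a count adds one uniform event. Averaging (5) and using continuity of $a$ shows that (5) holds for every cell and every count vector, with $a(s)+2\epsilon$.

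4. Cap the counts at a large integer. This preserves the inequalities of step 3.

The resulting gradient has $\Delta_s\phi\ge-2\epsilon/g$ at every record. The function $q=Gy+U+\psi$ is constant on the grid intervals. After an arbitrarily small rounding, it equals some $q_j$. Then $b(k_j,G)\le1+O(\epsilon)$, and convexity gives $V(\rho_jk_j)\le\rho_jV(k_j)+(1-\rho_j)V(0)$. This proves (13).

**Expansion.** Write $\tilde O_p$ for a bound that holds uniformly in $j\le\log n$, up to a power of $\log n$. We have $\sup_t|\hat G-G|=O_p(n^{-1/2})$. The Kaplan–Meier martingale expansion (Andersen et al., 1993, Section IV.3) gives $\hat\psi_{GL}$ the influence function (1) with $k_t=E\{H(t)\mid D>t\}$.

At a censoring time, $\hat G(t)$ equals the predictable quantity $\hat G(t-)\{1-1/Y_\bullet(t)\}$, where $Y_\bullet$ is the number at risk. The centred predictors sum to zero over the risk set, so $dN_i^C$ can be replaced by $dM_i^C$ in $\hat\xi_j$. Next,
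$$
|k_j|\le j+N(\tau)\max a,\qquad \int\{\bar k_j-E(k_j\mid D>t)\}^2dF=\tilde O_p(n^{-1}).
$$
Lenglart's inequality, applied to the sum over $j$ of the squared remainders, gives
$$
\hat\xi_j=\frac1n\sum_i\int\frac{k_{j,i}(t)-E\{k_j(t)\mid D>t\}}{G(t)}\,dM_i^C(t)+\tilde O_p(n^{-1}).
\tag{14}
$$
In particular $\hat\xi_j=\tilde O_p(n^{-1/2})$, so the clipping is inactive with probability tending to one.

The integrands in (9) and (10) are step functions with $O(j)$ and $O\{j+N(\tau)\}$ jumps respectively. Integration by parts gives $\hat\rho_j-\rho_j=\tilde O_p(n^{-1/2})$. Put $e_j=V(\rho_jk_j)-\operatorname{Var}(H)$. Sampling error and the estimation of $G$ and $\rho_j$ contribute $\tilde O_p(n^{-2/5})$ to $\hat e_j-e_j$. By the fourth moment condition, truncation contributes $\tilde O_p(n^{-1/10})$.

Hence $\hat p_j-p_j=\tilde O_p(n^{-1/10})$, where the weights $p_j\propto n^{-e_j}$ are deterministic. It follows that
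$$
\hat\psi=\hat\psi_{GL}+\sum_jp_j\rho_j\hat\xi_j+o_p(n^{-1/2}).
$$
By (14), $\sqrt n(\hat\psi-\psi)=\mathbb G_n\phi_n+o_p(1)$, where
$$
\phi_n=\sum_jp_j\phi_{\tilde k_j},\qquad \tilde k_j=\rho_jk_j+E\{H(t)-\rho_jk_j\mid D>t\}.
$$
The added deterministic term does not affect (3) and does not increase (2). So $\phi_n$ is a gradient in $\mathcal K$. Convexity and the entropy bound for exponential weights give
$$
\|\phi_n\|^2\le\operatorname{Var}(H)+\sum_jp_je_j\le\min_{j\le\log n}V(\rho_jk_j)+\frac{\log\log n}{\log n}\to V_{\rm mon}.
$$
Finally, $\phi_{\rm mon}$ has the least norm in a convex set containing $\phi_n$. Therefore $\|\phi_n-\phi_{\rm mon}\|^2\le\|\phi_n\|^2-V_{\rm mon}\to0$. Regularity follows from Le Cam's third lemma. ∎

### Appendix C: Proofs of Theorem 2 and Proposition 2

**The inequalities.** The choice $y=0$ in (4) gives $V_{\rm mon}\le\operatorname{Var}(H)/g\le V_{\rm eff}/g$.

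For the other inequality, let $\phi$ be any gradient in $\mathcal K$. Let $\phi(u)$ be its value for the record $W$ when $C=\inf\{t:G(t)\le u\}$, and put $R(u)=\int_0^u\phi(v)\,dv$. Since $\phi(u)$ is constant on $(0,g)$,
$$
E\phi^2=E\Big\{R(g)^2/g+\int_g^1R'(u)^2du\Big\},\qquad R(1)=H-\psi.
\tag{15}
$$
On $\{D>t\}$,
$$
R\{G(t)\}=H(t)+B_t,\qquad B_t=h(t)-\psi-U_t.
\tag{16}
$$
The variable $B_t$ depends only on the past, and $\Delta_sB_t\ge0$ by (5). Condition (PD) therefore gives
$$
E\,R\{G(t)\}^2\ge E\big[I(D>t)\operatorname{Var}\{H(t)\mid X,D>t\}\big].
$$
Substituting this in (2),
$$
V_{\rm base}\le E\Big\{R(1)^2+\int_g^1R(u)^2u^{-2}du\Big\}.
\tag{17}
$$

We compare (15) and (17) by the classical method for inequalities of Hardy type (Hardy et al., 1952). Write $c=c(g)$ and $\omega=\frac12\tan\vartheta$, and put
$$
R_*(u)=u^{1/2}\sin\{\vartheta+\omega\log(u/g)\},\qquad g\le u\le1.
$$
By (7), the angle runs from $\vartheta$ to $\pi-2\vartheta$, so $R_*>0$. Differentiation gives $R_*''=-R_*/(cu^2)$. The function $p=R_*'/R_*$ satisfies
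$$
p(g)=1/g,\qquad p(1)=1/c,\qquad p'+p^2=-1/(cu^2).
$$
Integration by parts now yields
$$
0\le\int_g^1(R'-pR)^2=\frac{R(g)^2}g+\int_g^1R'^2-\frac1c\Big\{R(1)^2+\int_g^1\frac{R^2}{u^2}\Big\},
\tag{18}
$$
with equality for $R=R_*$. Taking expectations gives $V_{\rm base}\le cE\phi^2$. The only properties of the weight used here are $a\ge0$ and $E(H^2)<\infty$.

**Proposition 2.** Uniformly in $t$, $H(t)/\nu\to Zm\{G(t)\}$ in $L^2$. For each $t>0$, $N(t-)/(\nu\int_0^tr)\to Z$ in $L^2$. The limits of $V_{\rm base}$ and $V_{\rm eff}$ follow from (2) and dominated convergence.

For a gradient in $\mathcal K$, put $f(u)=\operatorname{Cov}\{R(u),Z\}/(\theta\nu)$. Then $f(0)=0$, $f(1)=1$, and $f$ is linear on $[0,g]$. Since $E(B_t\mid Z)$ is nondecreasing in $Z$, (16) gives $f\ge m$. By the Cauchy–Schwarz inequality, $E\phi^2\ge\theta\nu^2\int f'^2$.

The measure $-d\hat m'$ is carried by $\{\hat m=m\}$. Hence $\int(f'-\hat m')\hat m'=\int(f-\hat m)\,d(-\hat m')\ge0$, and so
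$$
\int_0^1f'^2\ge\int_0^1\hat m'^2.
\tag{19}
$$
This proves the lower bound for $V_{\rm mon}$. Inequality (19) holds for any absolutely continuous majorant $f$ of $m$ with the same endpoints.

For the upper bound, take $f=\min\{(1+\epsilon)\hat m,1\}$. Let $\kappa(t)$ be $f'/(f-m)$ evaluated at $G(t)$, with $\kappa=0$ where $f=1$. The function $\kappa$ is nonnegative and bounded, because $\hat m'\le1/g$ and $f-m\ge\epsilon g$ on $[g,1]$ wherever $f<1$. Define
$$
J_t=\int_{(0,t)}a(s)\exp\Big(-\int_s^t\kappa\,dF\Big)dN(s),\qquad y_t=\kappa(t)(J_t-EJ_t).
$$
Since $\int_0^t\kappa J\,dF=h(t)-J_t$, condition (5) holds. The value of (4) on a complete record is $(J_\tau-EJ_\tau)/g$.

Both $EJ_t/\nu$ and $(f-m)\{G(t)\}$ start at zero and solve $dx=ar\,dt-\kappa x\,dF$, so they are equal. Hence $J_t/\nu\to Z(f-m)\{G(t)\}$ in $L^2$, uniformly in $t$. Therefore
$$
\frac{E\phi^2}{\theta\nu^2}\to\frac{f(g)^2}g+\int_g^1f'^2\le(1+\epsilon)^2\int_0^1\hat m'^2.
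$$
Letting $\epsilon\to0$ proves Proposition 2.

**Sharpness.** Any continuous, piecewise continuously differentiable $m$ on $[g,1]$ with positive derivative, $m(g)=0$ and $m(1)=1$ arises from some $r>0$.

First take $m(u)=\min\{R_*(u)/R_*(1),\,j(u-g)\}$ for large $j$. This is admissible, since $R_*$ is concave and $R_*'(1)>0$. Extend $R_*/R_*(1)$ linearly to the origin and use it as $f$ in (19). Proposition 2 and equality in (18) show that the limiting ratio $V_{\rm base}/V_{\rm mon}$ tends to $c(g)$ as $j\to\infty$.

Next take $m(u)=\min\{j(u-g),\,1-(1-u)/j\}$. For each $u>g$, $\int\hat m'^2\ge m(u)^2/u\to1/u$ as $j\to\infty$. The limiting ratio $V_{\rm mon}/V_{\rm eff}$ therefore tends to $1/g$. ∎

### Appendix D: Proofs of Theorem 3 and Proposition 1

The equivalence in Theorem 3 holds because $\phi_{\rm eff}$ is the unique gradient of least norm. Suppose now that $\phi_{\rm eff}\notin\mathcal K$.

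Let $p(o)>0$ be the density of the observed events relative to the unit Poisson process, given $(X,T,\delta)$. Write $o\pm s$ for a record with an event added or removed. Choose a set $\mathcal E$ of pairs $(o,s)$, of positive measure, on which $\Delta_s\phi_{\rm eff}<0$. Shrink it so that $|\Delta_s\phi_{\rm eff}|$, the event count and $p(o)/p(o+s)$ are bounded on it.

For small $u>0$, independently give each patient an extra event with subprobability density $uI_{\mathcal E}(O,s)\,ds$. By the Mecke formula, the modified record $O'$ has law $dP_u=(1+uS)\,dP$, where
$$
S(o)=\sum_{\text{events }s\text{ of }o}I_{\mathcal E}(o-s,s)\frac{p(o-s)}{p(o)}-\int I_{\mathcal E}(o,s)\,ds
$$
is bounded. Moreover,
$$
E(S\phi_{\rm eff})=E\int I_{\mathcal E}\,\Delta_s\phi_{\rm eff}\,ds=-d
$$
for some $d>0$.

**Part (a).** Take $u=K/(d\sqrt n)$. The modified sample is contiguous to the original one, so the linear expansion of the estimator holds for both. The two estimates differ by
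$$
n^{-1}\sum_i\{\phi_{\rm eff}(O_i')-\phi_{\rm eff}(O_i)\}+o_p(n^{-1/2}).
$$
The leading term has mean $-K/\sqrt n$ and variance $O(n^{-3/2})$.

**Part (b).** Fix a small $u$. The likelihood ratio process of $P_u$ is uniformly $1+O(u)$. The censoring intensity under $P_u$ is therefore the original one times a predictable factor $1+O(u)$. Let $G_u$ be the corresponding survival function along the patient's history, and let $M_u^C$ be the censoring martingale.

Weight the complete records under $P_u$ by $1/G_u(T)$. On $\{T>t\}$,
$$
\frac{\delta}{G_u(T)}=\frac1{G_u(t)}-\int_t^\tau\frac{dM_u^C}{G_u}.
$$
Conditional expectations in this identity show that the weighted law is a probability law, and that censoring it according to $G_u$ returns $P_u$. This is the usual construction under coarsening at random (Gill et al., 1997). Let $\psi_u$ be the mean of $H$ under the weighted law.

Let $\phi^u$ be (1) with $k=k^*$, and with $G$ and $M^C$ replaced by $G_u$ and $M_u^C$. Then $E_u\phi^u=\psi_u-\psi$. Under $P$, replacing $k_t^*$ by $H(t)$ does not change the mean of $\phi^u$ and turns it into $H-\psi$. Hence $E\phi^u=0$. Since $E|\phi^u-\phi_{\rm eff}|=O(u)$,
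$$
\psi_u-\psi=uE(S\phi^u)=-ud+O(u^2)<0.
$$
But $P_u$ was obtained by adding events, so a monotone estimator is stochastically larger under $P_u$ than under $P$. It cannot converge to $\psi_u$ under the first law and to $\psi$ under the second. ∎

**Proposition 1.** Here $\Delta_sk_t^*=\gamma(t\mid X)\ge0$. Expression (3) is smallest for a complete record with $T=\tau$, which gives (8).

For the second claim, condition on $X$ and continue the mixed Poisson process to $\tau$. It is independent of $(C,D)$. Let $\Pi$ be the orthogonal projection onto its affine functionals.

For square-integrable $f$ with $\Delta_sf\ge0$, put $w(s)=E(Z\Delta_sf)$ and $e(z)=E(f\mid Z=z)$. Differentiating the Poisson series gives $e'(z)=\int E(\Delta_sf\mid Z=z)\,d\Lambda(s)$. Integration by parts against the gamma density then gives
$$
\operatorname{Cov}(Z,f)=\theta E\{Ze'(Z)\}=\theta\int w\,d\Lambda.
$$
By the Mecke formula,
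$$
\operatorname{Cov}\{f,dN(s)\}=\Big\{w(s)+\theta\int w\,d\Lambda\Big\}d\Lambda(s)=\operatorname{Cov}\Big\{\int w\,dN,\,dN(s)\Big\}.
$$
Thus $\Pi f$ is a constant plus $\int w\,dN$.

Apply this to the predictor $y_t$ of $\phi_{\rm mon}$. The kernel $E(Z\Delta_sy_t\mid X)$ vanishes for $s>t$, and it satisfies (5) because $EZ=1$. Given $(X,C,D)$, the gradient built from $\Pi y$ is $\Pi\phi_{\rm mon}$. Its norm is no larger than that of $\phi_{\rm mon}$, so by uniqueness the two are equal. ∎

### Appendix E: Proof of Theorem 4

Use Appendix A with the order reversed in arm 0. For each $z$, it yields a mean-zero function $\phi=f/\ell(z)$ that is increasing in the events of arm 1 and decreasing in those of arm 0. By (12), $E(\phi S)=\dot\beta(S)$ for every permitted score. Any lower bound on $\|\phi\|^2$ can then replace $V_{\rm mon}$ in (6). Write $D_j=E(\phi\mid W,A=j)$. Scores that depend only on $A$ show that $D_j$ has mean zero in arm $j$.

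**Part (a).** Unrestricted scores give
$$
D_1=\frac{H-\psi_1}{\pi_1\psi_1},\qquad D_0=-\frac{H-\psi_0}{\pi_0\psi_0}.
\tag{20}
$$
Thus $\pm\pi_j\psi_j\phi$ is a gradient in $\mathcal K$ for arm $j$, and $\|\phi\|^2\ge\Sigma_{\rm mon}(a)$. The remaining claims follow from Theorem 1(b), the delta method and Theorem 2.

**Part (b).** We show that (20) holds for some $a\in\mathcal A$.

In arm $j$, let $v_j(s)$ be the probability that an event at $s$ is the patient's only event. For bounded $e$, define the score $S_j[e]$ to be

- $e(s)/v_j(s)$ on records whose only event is at $s$;
- $-\int e\,d\mu_j/P\{N(\tau)=0\mid A=j\}$ on records without events;
- zero on all other records.

This score is bounded and has mean zero. The density $1+uS_j[e]$ multiplies $d\mu_j$ by $1+ue$.

Within arm $j$, any bounded mean-zero $S$ has $E\{S\,dN(s)\}=e_S(s)\,d\mu_j(s)$ with $e_S$ bounded. The score $S-S_j[e_S]$ leaves $\mu_j$ unchanged, so it is orthogonal to $D_j$. Put
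$$
a_j(s)=E(D_j\mid\text{only one event, at }s)-E(D_j\mid\text{no event}).
$$
This function is $\mu_j$-integrable because $v_j$ is bounded below. Then
$$
E(D_jS)=E(D_jS_j[e_S])=\int a_je_S\,d\mu_j=E\Big(S\int a_j\,dN\Big).
$$
Hence $D_j=\int a_j\,(dN-d\mu_j)$. Since $D_1$ is increasing in the events, $a_1\ge0$.

Using $S_0[e]$ and $S_1[e]$ together preserves the model and $\beta$. Therefore $\pi_1a_1\,d\mu_1+\pi_0a_0\,d\mu_0=0$. Using $S_1[1]$ alone changes $\beta$ by $\log(1+u)$, so $\pi_1\int a_1\,d\mu_1=1$. These identities give (20) with $a=a_1\in\mathcal A$. Applying (15)–(18) in each arm yields $\|\phi\|^2\ge\Sigma_{\rm base}(a)/c(g)$.

**Part (c).** Take identical arms without covariates or deaths, and the conditional Poisson rate
$$
\nu\{Z+Z'I(t\le\tau-\epsilon)\}.
$$
Here $Z$ is positive and bounded, with mean 1 and variance $\theta>0$. Independently, $Z'=1/\epsilon$ with probability $\epsilon^{3/2}$, and $Z'=0$ otherwise. Increasing functions of independent variables have nonnegative covariance, so (PD) holds for every weight in $\mathcal A$. The function $v_j$ takes at most two values, both positive.

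Normalize a weight so that $\psi=1$, and let $x$ be the part of $\psi$ contributed by $[0,\tau-\epsilon]$. Conditioning on $Z'$ gives
$$
\operatorname{Var}(H)\ge x^2\operatorname{Var}(Z')/(1+EZ')^2,
$$
and the coefficient of $x^2$ diverges as $\epsilon\to0$. Conditioning on $Z$ gives $\operatorname{Var}\{H(t)\}\ge(1-x)^2\theta$ for $t\le\tau-\epsilon$. By (2), $V_{\rm base}\ge(1-x)^2\theta/G(\tau-\epsilon)$. Together these bounds give $\inf_aV_{\rm base}/\psi^2\ge\theta/g-o(1)$ as $\epsilon\to0$, uniformly in $\nu$.

Now take $a(t)=I(t>\tau-\epsilon)/(\nu\epsilon)$, so that $\psi=1$. For $t\le\tau-\epsilon$, let $k_t$ be $N(t-)/(\nu t)$ capped at the upper bound of $Z$. Afterwards put $k_t=0$. By (2), $V(k)\to\theta$ when first $\nu\to\infty$ and then $\epsilon\to0$. Expansion (14) also holds for this fixed bounded predictor. The augmented estimator in each arm is therefore regular, with variance at most $V(k)$. The log ratio of these two estimators proves (c). ∎
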